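# The Value of Wind Monitoring in Long-Term Market Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A buyer procures energy for $n$ periods from a risk-neutral seller who commits to a long-term contract. The seller has one of finitely many technologies. After signing, he privately learns the wind $h$ periods at a time, on a rolling basis. For one period, monitoring the wind is known to have positive value to the designer. We ask what it is worth over the whole contract. We assume smooth costs, a contractive Markov wind process, and a regular monitored optimum in which output increases with technology and with wind. We prove that the total value of monitoring is $\kappa\ln(n/h)+O(1)$, uniformly in $1\le h\le n$, with an explicit constant $\kappa>0$. The lower bound covers all mechanisms. The upper bound is attained by a mechanism that computes one bill per technology and pays the smallest. For independent winds, we also show that the value becomes linear in $n$ if the monitored output decreases with wind somewhere.

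## I. Introduction

A wind farm keeps its turbines for many years, while the wind changes from one delivery period to the next. A buyer who observes neither must pay the seller to reveal both. She can avoid the second payment by measuring the wind herself.

Tavafoghi and Teneketzis [1] quantify this for a single delivery. They split the seller's incentive payment into a part $\mathcal R^T$ for his technology and a part $\mathcal R^W$ for the wind. The second part arises because a seller who understates his technology can then overstate the wind. Monitoring removes $\mathcal R^W$. If their mechanism is used in each of $n$ periods with independent winds, the loss from not monitoring is proportional to $n$.

Over many periods, however, a seller who keeps overstating the wind produces an implausible wind record. This leads to our question: *how far can the length of a contract replace wind monitoring?*

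Under the assumptions of Sections II and III, it can do so almost entirely. The total loss grows like the logarithm of the contract length divided by the seller's forecast horizon, and we determine it up to an additive constant.

**Related work:** The model of [1] is one of sequential screening [2]. With a continuum of initial types and suitable regularity, Eső and Szentes [3], [4] show that observing the agent's later independent shocks is worth nothing. The work closest to ours, besides [1], is that of Krähmer and Strausz [5]. They show that with discrete initial types the later information earns a positive rent. Asseyer [6] studies monitoring in a single procurement, and Boleslavsky and Said [7] study repeated trade with a continuum of persistent types.

The idea of disciplining reports by their long-run statistics goes back to Radner [8] and to the linking mechanisms of Jackson and Sonnenschein [9]; see [10] for Markov types. It suggests that the loss per period should vanish. We know of no earlier result that gives the optimal rate in this screening problem.

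Our mechanism tracks the rent of a seller who has lied, as in Fernandes and Phelan [11]. It manages that rent by the re-solving rule of online resource allocation, where logarithmic regret is well known [12]–[14]. Those lower bounds come from a physical resource constraint. Here there is no such constraint and transfers are unrestricted, so the lower bound must come from incentives. Its proof uses a weak form of the dynamic envelope formula [15].

**Contribution:** Under our smoothness, contraction and regularity assumptions, we show that every mechanism without monitoring loses at least $\kappa\ln(n/h)-O(1)$. We construct a mechanism that loses at most $\kappa\ln(n/h)+O(1)$ when the seller plays a best response among all reporting strategies. The constant $\kappa$ is computed from the one-period monitored solution and a long-run variance of the wind. We also show that the assumption of monotonicity in wind cannot be dropped.

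**Organization:** Sections II and III describe the model and the design problem. Section IV presents the mechanisms, and Section V compares them. Sections VI and VII contain further remarks and an example, and Section VIII concludes. The proofs are in Appendices A and B.

## II. Model

A seller (he) has technology $\tau_j$ with probability $p_j>0$, where $j=1,\dots,M$ and $M\ge2$. His technology is fixed over the periods $t=1,\dots,n$. Delivering $q\in[0,\bar q]$ at wind speed $\omega\in[0,1]$ costs him $C_j(q,\omega)$. In the notation of [1], $C_j(q,\omega)=C(q;\Theta(\tau_j,\omega))$. The buyer's utility is $\mathcal V(q)$. Both parties are risk neutral, and there is no discounting.

Throughout, "smooth" means infinitely differentiable on a neighborhood of the domain.

**Assumption 1.** The functions $\mathcal V$ and $C_j$ are smooth and vanish at $q=0$. For $0<\omega<1$, we have $\partial_qC_j>\partial_qC_{j+1}$. For some $c>0$, we have $\partial_q\partial_\omega C_j\le-c$ for $j<M$, and $\partial_q\partial_\omega C_M\le-c(1-\omega)$.

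The weaker condition on $C_M$ accommodates the example of [1].

**Assumption 2.** The wind follows $\omega_t=f(\omega_{t-1},\xi_t)$, where $\omega_0$ is public and the innovations $\xi_t$ are i.i.d., uniform on $[0,1]$, and independent of the technology. The map $f:[0,1]^2\to[0,1]$ is smooth, $\partial_\xi f>0$, and $|\partial_\omega f|\le\beta$ for some $\beta\in(0,1)$.

Examples are independent winds, $f=\xi$, and autoregressive winds, $f=\beta\omega+(1-\beta)\xi$. The chain has a unique stationary law $G$, which has no atoms. We write $G\psi=\int\psi\,dG$. For Lipschitz $\psi$, the long-run variance is
$$\sigma^2(\psi):=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t=1}^n\psi(\omega_t).$$

When he signs, the seller's only private information is his technology. At the start of period $t$ he knows $\omega_1,\dots,\omega_{t^*}$, where $t^*:=\min\{t+h-1,n\}$. We call $h\in\{1,\dots,n\}$ the *forecast horizon*. The timing of [1] is the case $n=h=1$.

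The constants in $O(\cdot)$ and $\lesssim$ depend only on the primitives of the model. They never depend on $n$, $h$, $\omega_0$, or the mechanism or strategy being bounded.

## III. Mechanism Design and Strategic Behavior

The designer (she) commits to a mechanism. It collects messages at signing and over time, and determines quantities $Q_t$ and a total payment $\pi$, possibly at random. We require $\pi$ to be integrable. As in the dynamic mechanism of [1], the seller bears penalty risk and cannot withdraw after signing.

By the revelation principle [16], we may suppose that the seller reports his technology and then each innovation as he learns it. Let $\mathcal R_j$ be the expected payment minus cost of technology $\tau_j$, and let $\mathcal S_j$ be the expected total surplus it generates. There are two constraints.

- **IC:** no technology report, followed by any strategy for reporting innovations, gives technology $\tau_j$ more than $\mathcal R_j$.
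- **IR:** $\mathcal R_j\ge0$ for every $j$.

The designer maximizes the buyer's utility plus $\alpha$ times the seller's revenue, where $0\le\alpha<1$. Put $\lambda_j:=(1-\alpha)\sum_{i>j}p_i/p_j$, so that $\lambda_M=0$. Summation by parts gives
$$\mathcal W:=\sum_jp_j\big[\mathcal S_j-(1-\alpha)\mathcal R_j\big]=\sum_jp_j\big[\mathcal S_j-\lambda_j(\mathcal R_{j+1}-\mathcal R_j)\big]-(1-\alpha)\mathcal R_1.\tag{1}$$

Define the surplus, the cost advantage of the next technology, and the virtual surplus by
$$S_j:=\mathcal V-C_j,\qquad D_j:=C_j-C_{j+1},\qquad J_j:=S_j-\lambda_jD_j,$$
with $D_M:=0$.

**Assumption 3.**

1. We have $\partial_q^2J_j<0$. For all $\omega$ and all $\lambda$ near $\lambda_j$, the equation $\partial_qS_j=\lambda\,\partial_qD_j$ has a solution $q_j^\lambda(\omega)\in[0,\bar q]$. We write $q_j:=q_j^{\lambda_j}$.
2. For $j<M$ and $0<\omega<1$, we have $q_j(\omega)<q_{j+1}(\omega)$.
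3. For $j<M$, we have $q_j'>0$ on $[0,1]$.

The solutions $q_j^\lambda(\omega)$ are unique and smooth in $(\lambda,\omega)$. The efficient schedule $q_M$ is nondecreasing by Assumption 1.

## IV. Market Mechanisms

### i. Dynamic Mechanism with Wind Monitoring

If the designer sees the wind when the seller does, he can misreport only his technology. Let $\mathcal W^{\rm mon}$ be her optimal value. As in [1], she buys $q_j(\omega_t)$ from technology $\tau_j$ in each period (Lemma 2).

In the stationary regime, technology $\tau_j$ then earns $r_j$ per period, where
$$r_1:=0,\qquad r_{j+1}:=r_j+x_j,\qquad x_j:=\int D_j(q_j(\omega),\omega)\,dG(\omega).$$
For $j<M$ the number $x_j$ is positive. It is the payment $\mathcal R^T(\tau_j,\tau_{j+1};q)$ of [1].

### ii. Dynamic Mechanism without Monitoring

Let $\mathcal W^{\rm dyn}$ be the supremum of $\mathcal W$ subject to IC and IR. The *value of monitoring* is
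$$\Delta(n,h):=\mathcal W^{\rm mon}-\mathcal W^{\rm dyn}\ge0.$$

### iii. Smallest-Bill Mechanism

We now describe an indirect mechanism without monitoring. The seller chooses one of $M$ contracts and then reports winds $\hat\omega_t\in[0,1]$. The mechanism has a small parameter $\eta$, a large integer $k_0$, and a large bonus $\Gamma$. They are chosen in this order, independently of $n$ and $h$.

*Tariffs.* For a smooth nondecreasing schedule $q(\cdot)$ and each technology $\tau_i$, define
$$u_i^q(\omega):=\text{const}-\int_0^\omega\partial_\omega C_i(q(y),y)\,dy,\qquad T_i^q(\omega):=C_i(q(\omega),\omega)+u_i^q(\omega),$$
where the constant makes $Gu_i^q=0$. Then
$$T_i^q(\hat\omega)-C_i(q(\hat\omega),\omega)=u_i^q(\omega)-\ell_i^q(\hat\omega,\omega),\tag{2}$$
where
$$\ell_i^q(\hat\omega,\omega):=\int_{\hat\omega}^{\omega}\big[\partial_\omega C_i(q(\hat\omega),y)-\partial_\omega C_i(q(y),y)\big]dy\ge0.$$
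Thus $T_i^q$ makes technology $\tau_i$ truthful and leaves it no revenue on average.

*Levels.* Fix $j<M$. The map $\lambda\mapsto x=\int D_j(q_j^\lambda(\omega),\omega)\,dG$ has a negative derivative. We can therefore index the schedules $q_j^\lambda$ by their *level* $x$, and we write them as $q^x$. We take $\eta$ so small that, for $|x-x_j|\le2\eta$, the level is positive and $(q^x)'$ is bounded away from zero. Put
$$\varphi^x:=T_j^{q^x}-T_{j+1}^{q^x}.$$
Then $(\varphi^x)'=\partial_qD_j(q^x,\cdot)\,(q^x)'$ and $G\varphi^x=x$.

*Steering phase of contract $j<M$.* Let $k_1:=\lfloor\sqrt{n/h}\rfloor$. If $k_1\le k_0$, this phase is empty. Otherwise it consists of blocks that end when $hk^2$ periods remain, for $k=k_1-1,\dots,k_0$.

The initial level is $x_j$. The seller reports each wind of this phase as soon as he learns it. In a block of level $x$ he delivers $Q_t=q^x(\hat\omega_t)$. If the block has $b$ periods and $m$ periods follow it, the next level is
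$$x^+=x-\frac1m\sum_{t\in\text{block}}\big(\varphi^x(\hat\omega_t)-x\big).\tag{3}$$
Since $b/m\le8/k_0$, we can choose $k_0\ge8$ so that $|x^+-x|\le\eta$. If $|x^+-x_j|>\eta$, trade stops after the block. In case of equality, the seller decides whether to stop when he makes the block's last report.

*Closing phase of contract $j<M$.* If trade has not stopped, the level is frozen at its current value $x$. The remaining periods are split into at most $(k_0+1)^2$ groups, each of at most $h$ consecutive periods. At the start of a group, the seller reports all its winds subject to the quota
$$\sum_{t\in\text{group}}\big(\varphi^x(\hat\omega_t)-x\big)=0,\tag{4}$$
and delivers $q^x(\hat\omega_t)$. The quota can always be met, because $\varphi^x$ attains its mean.

*Contract $M$.* The schedule is $q_M$ throughout, and reports are unrestricted.

*Payment.* In any contract, let $q^{(t)}$ be the schedule used in period $t$. The designer computes a bill for each technology,
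$$B_i:=nr_i+\sum_{t\text{ trading}}T_i^{q^{(t)}}(\hat\omega_t).$$
In contract $j$ she pays
$$\pi:=\min\Big\{B_j+j\Gamma,\ \min_{i\ne j}\big(B_i+(i-1)\Gamma\big)\Big\}.\tag{5}$$
Up to bounded bonuses, this is the smallest bill.

## V. Comparison of Market Mechanisms

For $j<M$, let $\varphi_j:=\varphi^{x_j}$ and define
$$a_j(\omega):=\frac{(\partial_qD_j)^2}{-\partial_q^2J_j}\big(q_j(\omega),\omega\big),\qquad A_j:=Ga_j,\qquad \kappa:=\sum_{j<M}p_j\,\frac{\sigma^2(\varphi_j)}{2A_j}.\tag{6}$$

We begin with a limit on what any mechanism can achieve.

**Theorem 1.** *Under Assumptions 1–3, every mechanism without monitoring that satisfies IC and IR has*
$$\mathcal W\le\mathcal W^{\rm mon}-\kappa\ln(n/h)+O(1).$$

The proof uses one deviation, which does not depend on the mechanism. Technology $\tau_{j+1}$ claims to be $\tau_j$ and shifts his report in period $t$ by an amount of order $1/(n-t+h)$. The squares of these shifts have a bounded sum, so his record cannot be reliably told from an honest one. The shifts themselves sum to order $\ln(n/h)$.

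**Theorem 2.** *Under Assumptions 1–3, there are $\eta,k_0,\Gamma,n_0$ such that the following holds for $n\ge n_0$ and $1\le h\le n$. In the smallest-bill mechanism the seller has a best response, technology $\tau_j$ accepts and chooses contract $j$, and*
$$\mathcal W\ge\mathcal W^{\rm mon}-\kappa\ln(n/h)-O(1).$$

The intuition for the constant is as follows. Contract $j$ treats the monitored rent $nx_j$ as a budget, and each report spends $\varphi_j(\hat\omega_t)$ of it. A surprise of size $z$ with $m$ periods left is absorbed by adjusting the later schedules, at a cost of about $z^2/(2A_jm)$. Summing over $m$ from $h$ to $n$ gives (6). The last $h$ periods add only a bounded loss, because the seller can plan them together.

The two bounds give our main result.

**Theorem 3.** *Under Assumptions 1–3, $\kappa>0$ and, uniformly in $1\le h\le n$,*
$$\Delta(n,h)=\kappa\ln(n/h)+O(1).$$

For fixed $h$, the value of monitoring is unbounded, although per period it vanishes at the rate $(\ln n)/n$. Serial correlation changes the constant but not the rate.

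The designer also gains from a much longer *private* forecast, received after signing. If $h$ is a fixed fraction of $n$, monitoring has bounded value however long the contract is.

## VI. Additional Remarks

### i. Allocations That Decrease with Wind

With monitoring, the designer may want to buy less at a higher wind speed, if technologies differ more at that speed. With independent winds, a long contract cannot imitate this.

**Theorem 4.** *Let the winds be independent and uniform. Suppose that Assumption 1 and parts 1 and 2 of Assumption 3 hold, and that $q_j'(\omega)<0$ for some $j<M$ and some $\omega$. Then there is $c'>0$ such that $\Delta(n,h)\ge c'n$ for all $n$ and $h$.*

### ii. Additive Technologies

Let $\mathcal V(q)=vq-q^2/2$ and $C_j(q,\omega)=(\theta_j-\omega)q$, with parameters that satisfy our assumptions. Then $\varphi_j(\omega)=(\theta_j-\theta_{j+1})\omega+\text{const}$ and $A_j=(\theta_j-\theta_{j+1})^2$. Hence
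$$\kappa=\tfrac12(1-p_M)\,\sigma_\omega^2,$$
where $\sigma_\omega^2$ is the long-run variance of the wind itself.

This constant depends neither on $\alpha$ nor on the gaps between technologies. In particular, it stays positive as the technologies approach a continuum. This is consistent with the irrelevance results [3], [4], since the remainder in Theorem 3 depends on the gaps.

## VII. Example

We use the example of [1]. It has $\mathcal V(q)=q-q^2/2$, $C_1=(1-\omega)q$, $C_2=(1-\omega)^2q$, and $p_1=p_2=\alpha=\tfrac12$. We take $\bar q=1$ and independent uniform winds. Then $\lambda_1=\tfrac12$, $D_1=\omega(1-\omega)q$, and
$$q_1(\omega)=\tfrac12(\omega+\omega^2),\qquad q_2(\omega)=2\omega-\omega^2.$$
Assumptions 1–3 hold. Direct integration gives
$$\varphi_1(\omega)=\frac{\omega^2}4+\frac{\omega^3}6-\frac{\omega^4}4-\frac1{120},\qquad\sigma^2(\varphi_1)=\frac{49}{14400},\qquad A_1=\frac1{30}.$$
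Therefore
$$\Delta(n,h)=\frac{49}{1920}\ln\frac nh+O(1).$$

The one-period values in [1] are $0.1979$ with monitoring and $0.1938$ without. For $n=3650$ and $h=1$, repeating the one-period mechanism loses about $15$. The leading term above is about $0.21$. We have not evaluated the additive constant.

If instead $\mathcal V(q)=2q-q^2/2$, $\bar q=3$, $\alpha=0$ and $p_1=\tfrac13$, then $q_1(\omega)=1-\omega+2\omega^2$. Theorem 4 applies, and the value of monitoring is linear in $n$.

## VIII. Conclusion

Under Assumptions 1–3, a long-term contract replaces wind monitoring up to a total loss of $\kappa\ln(n/h)+O(1)$, and no mechanism does better. The analysis relies on commitment and on the seller's willingness to bear penalty risk. It does not cover the mechanism with no penalty studied in [1], or competition among sellers.

## Appendix A - Proofs of the Main Results

We state seven lemmas and derive the theorems from them. The lemmas are proved in Appendix B.

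Let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$. Write $P\psi(\omega):=\int_0^1\psi(f(\omega,\xi))\,d\xi$, and let $[\psi]$ be the Lipschitz constant of $\psi$. Running two copies of the chain with the same innovations gives
$$[P^k\psi]\le\beta^k[\psi],\qquad|P^k\psi-G\psi|\le\beta^k[\psi].\tag{7}$$
The first lemma is the standard martingale decomposition [17].

**Lemma 1.** *For Lipschitz $\psi$, put $\tilde\psi:=\sum_{k\ge0}(P^k\psi-G\psi)$ and $Z_t^\psi:=\tilde\psi(\omega_t)-P\tilde\psi(\omega_{t-1})$. The $Z_t^\psi$ are martingale differences with $|Z_t^\psi|\lesssim[\psi]$. The sum $Y:=\sum_{t=s+1}^{s+b}(\psi(\omega_t)-G\psi)$ satisfies*
$$Y=\sum_{t=s+1}^{s+b}Z_t^\psi+O([\psi]),\qquad\mathbb E[Y^2\mid\mathcal F_s]=b\,\sigma^2(\psi)+O(\sqrt b\,[\psi]^2).$$
*These statements also hold when $\psi$ is $\mathcal F_s$-measurable. Moreover, $\sigma$ is a seminorm, $\sigma(\psi)\lesssim[\psi]$, and $\sigma(\varphi_j)>0$ for $j<M$.*

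The next lemma does not use part 3 of Assumption 3.

**Lemma 2.** *Let $J_j^*(\omega):=J_j(q_j(\omega),\omega)$. Then*
$$\mathcal W^{\rm mon}=\sum_jp_j\sum_t\mathbb EJ_j^*(\omega_t)=n\sum_jp_j\,GJ_j^*+O(1).$$
*Moreover, there is $\delta>0$ such that, for all $i\notin\{j,j+1\}$,*
$$r_i-r_j-\int(C_j-C_i)(q_j(\omega),\omega)\,dG\ge\delta.\tag{8}$$

For the next two lemmas, fix $j<M$ and drop the index $j$ from $\lambda,S,D,J,J^*,\varphi,a,A$. Write $\sigma:=\sigma(\varphi)$ and $Z_t:=Z_t^\varphi=Z(\omega_{t-1},\xi_t)$. Define
$$m_t:=n-t+h+m_0,\qquad\varepsilon_t:=\frac1{\lambda Am_t},\qquad L_t:=\prod_{s\le t}(1+\varepsilon_sZ_s),$$
where the constant $m_0$ is large enough that $\varepsilon_t|Z|\le\frac12$. Also define
$$g_t:=-\int_0^{\xi_t}Z(\omega_{t-1},y)\,dy,\qquad H_t:=\sum_{s\le t}\varepsilon_sg_s\frac{\partial\omega_t}{\partial\xi_s}.$$

**Lemma 3.** *In any IC mechanism without monitoring, the quantities $Q_t$ of technology $\tau_j$ satisfy*
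$$\mathcal R_{j+1}-\mathcal R_j\ge\sum_t\mathbb E\big[L_{t^*}D(Q_t,\omega_t)-H_t\,\partial_\omega D(Q_t,\omega_t)\big]-O(1).$$

**Lemma 4.** *We have*
$$\sum_t\mathbb E\max_{q\in[0,\bar q]}\big(S-\lambda L_{t^*}D+\lambda H_t\,\partial_\omega D\big)(q,\omega_t)\le\sum_t\mathbb EJ^*(\omega_t)-\frac{\sigma^2}{2A}\ln\frac nh+O(1).$$

**Proof of Theorem 1.** For $j<M$, Lemmas 3 and 4 give
$$\mathcal S_j-\lambda_j(\mathcal R_{j+1}-\mathcal R_j)\le\sum_t\mathbb EJ_j^*(\omega_t)-\frac{\sigma^2(\varphi_j)}{2A_j}\ln\frac nh+O(1).$$
Also $\mathcal S_M\le\sum_t\mathbb EJ_M^*(\omega_t)$ and $\mathcal R_1\ge0$. Substitute these bounds in (1) and apply Lemma 2. ∎

We turn to the smallest-bill mechanism. For a pure strategy in contract $j$, we use the following notation.

- The misreport is $d_t:=\hat\omega_t-\omega_t$ in trading periods and $d_t:=0$ otherwise. We put $\Xi:=\sum_td_t^2$.
- The number of periods lost by stopping is $\nu$.
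- The *fine* is $\Phi:=B_j+j\Gamma-\pi\ge0$.

The *reference strategy* is truthful outside the closing phase. In each closing group it minimizes $\sum d_t^2$ subject to (4).

**Lemma 5.** *If $\eta$ is small enough, the following hold in every contract $j$ and for every pure strategy, with constants independent of $\Gamma$.*

*(a) Let $\psi^x(\omega)$ be a fixed smooth function of $(x,\omega)$ with $G\psi^x=0$, and let $x(t)$ be the level in period $t$, taken to be constant in contract $M$. For every $\theta>0$,*
$$\Big|\mathbb E\sum_{t\text{ trading}}\psi^{x(t)}(\omega_t)\Big|\le\theta\,\mathbb E\sum_t|d_t|^3+O_\theta(1).$$

*(b) For a block followed by $m$ periods, $\mathbb E[(x^+-x_j)^2;\text{ the block is reached}]\lesssim(1+\mathbb E\Xi)/m$. Moreover, $\mathbb E\nu\lesssim1+\mathbb E\Xi$.*

*(c) The reference strategy has $\mathbb E\Xi\lesssim1$.*

*(d) If $n\ge4M\Gamma/\delta$, then $\mathbb E\Phi\lesssim1+\mathbb E\Xi$.*

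Let $\Lambda_i:=\sum_{t\text{ trading}}\ell_i^{q^{(t)}}(\hat\omega_t,\omega_t)$ be the total misreporting loss in (2).

**Lemma 6.** *Let $\Gamma$ be a large enough constant and $n\ge4M\Gamma/\delta$. Each technology $\tau_j$ has a pure best response. It chooses contract $j$, and*
$$0\le\mathcal R_j\le nr_j+O(1),\qquad\mathbb E\Lambda_j\lesssim1.$$
*For $j<M$ we also have $\mathbb E\Xi\lesssim1$.*

**Lemma 7.** *Under these best responses,*
$$\mathcal S_j\ge n\int S_j(q_j(\omega),\omega)\,dG-\frac{\sigma^2(\varphi_j)}{2A_j}\ln\frac nh-O(1),$$
*where the logarithmic term is omitted for $j=M$.*

**Proof of Theorem 2.** Take $n_0:=\lceil4M\Gamma/\delta\rceil$ and substitute Lemmas 6 and 7 in the first expression in (1). Since $(1-\alpha)\sum_jp_jr_j=\sum_jp_j\lambda_jx_j$, we obtain
$$\mathcal W\ge n\sum_jp_j\,GJ_j^*-\kappa\ln(n/h)-O(1).$$
Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** Lemma 1 gives $\kappa>0$. By the revelation principle, the outcome in Theorem 2 is that of a direct mechanism satisfying IC and IR. So Theorems 1 and 2 prove the claim for $n\ge n_0$. For $n<n_0$, both $\Delta(n,h)$ and $\ln(n/h)$ are bounded, because no trade is feasible. ∎

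**Proof of Theorem 4.** Fix a mechanism satisfying IC and IR. Each technology can claim to be the next lower one and report the wind truthfully. Hence $\mathcal R_{i+1}-\mathcal R_i\ge\sum_t\mathbb ED_i(Q_t,\omega_t)$, where $Q_t$ are the quantities of $\tau_i$. By (1), Lemma 2 and the strong concavity of $J_j$, the quantities of $\tau_j$ satisfy
$$\sum_t\mathbb E\big(Q_t-q_j(\omega_t)\big)^2\lesssim\mathcal W^{\rm mon}-\mathcal W.\tag{9}$$

Choose an interval on which $q_j$ is strictly decreasing. Let $\varrho$ reflect this interval and fix all other points. Technology $\tau_j$ can report $\varrho(\omega_t)$ for a single period $t$ and be truthful otherwise. This does not change the law of his reports, so IC gives
$$\mathbb E\big[C_j(Q_t,\varrho(\omega_t))-C_j(Q_t,\omega_t)\big]\ge0.$$
If $Q_t$ is replaced by $q_j(\omega_t)$, the left side becomes a strictly negative constant. To see this, pair $\omega$ with $\varrho(\omega)$ and use $\partial_q\partial_\omega C_j<0$. Since $C_j$ is Lipschitz, $\mathbb E|Q_t-q_j(\omega_t)|$ is bounded below by a positive constant. The claim follows from (9). ∎

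## Appendix B - Proofs of Lemmas

**Proof of Lemma 1.** By (7), both $\sup|\tilde\psi|$ and $[\tilde\psi]$ are $O([\psi])$. Since $\psi-G\psi=\tilde\psi-P\tilde\psi$,
$$Y=\sum_{t=s+1}^{s+b}Z_t^\psi+P\tilde\psi(\omega_s)-P\tilde\psi(\omega_{s+b}).$$
The conditional variance of $Z_t^\psi$ is $v(\omega_{t-1})$, for a function $v$ with $[v]\lesssim[\psi]^2$. By (7), the martingale sum has conditional second moment $b\,Gv+O([\psi]^2)$. This gives the formula for $\mathbb E[Y^2\mid\mathcal F_s]$, with $\sigma^2(\psi)=Gv$. All bounds hold for every value of $\omega_s$, so $\psi$ may be $\mathcal F_s$-measurable.

Thus $\sigma(\psi)$ is the $L^2$ norm of $Z_1^\psi$ in the stationary chain. It is therefore a seminorm of size $O([\psi])$.

Suppose that $\sigma(\varphi_j)=0$. The function $\tilde\varphi_j$ is $C^1$, and $\tilde\varphi_j(f(\omega,\cdot))$ is constant for $G$-almost every $\omega$. Since $\partial_\xi f>0$, we get $\tilde\varphi_j'(f(\omega,\xi))=0$ for those $\omega$ and all $\xi$. Hence $(P\tilde\varphi_j)'=0$ and, by stationarity, $\tilde\varphi_j'=0$, both $G$-almost everywhere. Then $\varphi_j'=0$ $G$-almost everywhere, which contradicts $\varphi_j'>0$ on $(0,1)$. ∎

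**Proof of Lemma 2.** With monitoring, IC implies $\mathcal R_{j+1}-\mathcal R_j\ge\sum_t\mathbb ED_j(Q_t,\omega_t)$. The upper bound on $\mathcal W^{\rm mon}$ then follows from (1).

To attain it, let contract $j$ buy $q_j(\omega)$ in each period and pay $C_j(q_j(\omega),\omega)+\sum_{k<j}D_k(q_k(\omega),\omega)$. This satisfies IR, with $\mathcal R_1=0$. At wind $\omega$, the loss of technology $\tau_i$ from choosing contract $j$ is
$$\sum_{k=j}^{i-1}\big[D_k(q_k,\omega)-D_k(q_j,\omega)\big]\ \text{ if }i>j,\qquad\sum_{k=i}^{j-1}\big[D_k(q_j,\omega)-D_k(q_k,\omega)\big]\ \text{ if }i<j.$$
This is zero for $i=j+1$, and positive on $(0,1)$ for all other $i\ne j$. So IC holds and the bound is attained. Integrating the loss against $G$ gives (8). The $O(1)$ estimate follows from (7). ∎

**Proof of Lemma 3.** *Preliminary estimates.* We have $m_{t^*}\ge m_t/2$ and $\sum_tm_t^{-3/2}\lesssim1$. So an error of $O(m_t^{-3/2})$ in period $t$ contributes $O(1)$ in total.

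Since $\mathbb E[(1+\varepsilon_tZ_t)^4\mid\mathcal F_{t-1}]\le1+O(\varepsilon_t^2)$, we have $\mathbb EL_t^4\lesssim1$. Burkholder's inequality, applied to $L_t-1=\sum_{s\le t}\varepsilon_sL_{s-1}Z_s$, gives
$$\|L_t-1\|_4\lesssim m_t^{-1/2}.\tag{10}$$

Put $\xi_t^\circ:=\xi_t-\varepsilon_tg_t$. Given the past, $\xi_t\mapsto\xi_t^\circ$ is an increasing bijection of $[0,1]$ with derivative $1+\varepsilon_tZ_t$. Let $\omega^\circ$ be the winds generated by $\xi^\circ$, and let $e_t:=\omega_t-\omega_t^\circ$.

We have $|e_t|\le\beta|e_{t-1}|+O(\varepsilon_t)$. Since $\varepsilon_t$ increases with $t$, this gives $|e_t|\lesssim\varepsilon_t$. By Taylor's formula,
$$e_t=\partial_\omega f\,e_{t-1}+\partial_\xi f\,\varepsilon_tg_t+O(\varepsilon_t^2),$$
with derivatives evaluated at $(\omega_{t-1},\xi_t)$. The sequence $H_t$ satisfies the same recursion without the error. Therefore
$$|H_t|\lesssim m_t^{-1},\qquad\omega_t-\omega_t^\circ=H_t+O(m_t^{-2}).\tag{11}$$

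*A deviation of $\tau_{j+1}$.* Let $Q_t$ and $\pi$ be the outcome of reporting $\tau_j$ and $\xi$, and put $U:=\pi-\sum_tC_j(Q_t,\omega_t)$. Expectations include the mechanism's own randomization, which is independent of $\xi$.

Suppose that technology $\tau_{j+1}$ has true innovations $\xi^\circ$. He can invert the bijections above one at a time, and report $\tau_j$ followed by $\xi$. His reports then have density $L_n$. By IC,
$$\mathcal R_{j+1}-\mathcal R_j\ge\mathbb E[(L_n-1)U]+\sum_t\mathbb E\big[L_{t^*}\big(C_j(Q_t,\omega_t)-C_{j+1}(Q_t,\omega_t^\circ)\big)\big].\tag{12}$$
Here $L_n$ has been replaced by $L_{t^*}$ because $Q_t$ depends only on the first $t^*$ innovations. By (10) and (11), the $t$-th term of the sum equals
$$\mathbb E\big[L_{t^*}D(Q_t,\omega_t)+H_t\,\partial_\omega C_{j+1}(Q_t,\omega_t)\big]+O(m_t^{-3/2}).\tag{13}$$

*A first-order condition for $\tau_j$.* Fix $s$ and a small real $\theta$. Let technology $\tau_j$ report $\xi_s$ when his true $s$-th innovation is $\xi_s-\theta L_{s-1}g_s$, and let him report all other innovations truthfully. If $\omega^\theta$ denotes his true winds, his revenue is
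$$\mathbb E\Big[(1+\theta L_{s-1}Z_s)\Big(\pi-\sum_tC_j(Q_t,\omega_t^\theta)\Big)\Big].$$
Here $\pi$ and $Q_t$ do not depend on $\theta$, so this expression is differentiable in $\theta$ for any mechanism. By IC it is maximal at $\theta=0$. Hence
$$\mathbb E[L_{s-1}Z_sU]=-\mathbb E\Big[L_{s-1}g_s\sum_{t\ge s}\partial_\omega C_j(Q_t,\omega_t)\frac{\partial\omega_t}{\partial\xi_s}\Big].$$
Multiply by $\varepsilon_s$ and sum over $s$. Since $|\partial\omega_t/\partial\xi_s|\lesssim\beta^{t-s}$, estimate (10) lets us replace $L_{s-1}$ by $1$ on the right at a total cost of $O(1)$. Thus
$$\mathbb E[(L_n-1)U]=-\sum_t\mathbb E\big[H_t\,\partial_\omega C_j(Q_t,\omega_t)\big]+O(1).$$
Combining this with (12) and (13) proves the lemma. ∎

**Proof of Lemma 4.** Put $y:=\lambda(L_{t^*}-1)$. The function to be maximized is $J-yD+\lambda H_t\,\partial_\omega D$. Since $J$ is strongly concave and $\partial_qJ=0$ at $q_j(\omega_t)$, every maximizer is within $O(|y|+|H_t|)$ of $q_j(\omega_t)$. By Taylor's formula, the maximum is at most
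$$J^*-yD+\lambda H_t\,\partial_\omega D+\tfrac12ay^2+O\big(|y|^3+|H_t||y|+H_t^2\big),\tag{14}$$
with all functions evaluated at $(q_j(\omega_t),\omega_t)$. The remainder has expectation $O(m_t^{-3/2})$.

*Linear terms.* Let $\psi(\omega):=D(q_j(\omega),\omega)-\varphi(\omega)$, so that $\psi'(\omega)=\partial_\omega D(q_j(\omega),\omega)$. Under the density $L_n$ the innovations $\xi^\circ$ are i.i.d. uniform. Hence $\mathbb E[L_{t^*}\psi(\omega_t^\circ)]=\mathbb E\psi(\omega_t)$. By (10) and (11),
$$\mathbb E[(L_{t^*}-1)\psi(\omega_t)]=\mathbb E\big[L_{t^*}(\psi(\omega_t)-\psi(\omega_t^\circ))\big]=\mathbb E[H_t\psi'(\omega_t)]+O(m_t^{-3/2}).$$
So the two linear terms in (14) have expectation $-\lambda\,\mathbb E[(L_n-1)\varphi(\omega_t)]+O(m_t^{-3/2})$. By Lemma 1, (7) and (10), their sum over $t$ is
$$-\lambda\sum_t\varepsilon_t\,\mathbb E[L_{t-1}Z_t^2]+O(1)=-\lambda\sigma^2\sum_t\varepsilon_t+O(1).\tag{15}$$

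*Quadratic term.* Let $N:=\sum_{s\le t^*}\varepsilon_sZ_s$. Orthogonality of martingale differences and (10) give $\|L_{t^*}-1-N\|_2\lesssim1/m_t$. We may therefore replace $y$ by $\lambda N$ at a cost of $O(m_t^{-3/2})$.

Now expand $\mathbb E[N^2a(\omega_t)]$. There are three kinds of terms.

- If $r<s$ and $s>t$, then $\mathbb E[Z_rZ_sa(\omega_t)]=0$.
- If $r<s\le t$, then $\mathbb E[Z_sa(\omega_t)\mid\mathcal F_{s-1}]=\mathbb E[Z_s(P^{t-s}a-A)(\omega_s)\mid\mathcal F_{s-1}]$. This is a function of $\omega_{s-1}$ with Lipschitz constant $O(\beta^{t-s})$. Conditioning on $\mathcal F_r$ and using (7) gives $\mathbb E[Z_rZ_sa(\omega_t)]=O(\beta^{t-r})$.
- On the diagonal, (7) gives $\mathbb E[Z_s^2a(\omega_t)]=\sigma^2A+O(\beta^{|t-s|}+\beta^s+\beta^t)$.

Since $\varepsilon_s\lesssim1/m_t$ for $s\le t^*$, we obtain
$$\mathbb E[N^2a(\omega_t)]=\sigma^2A\sum_{s\le t^*}\varepsilon_s^2+O(m_t^{-2}+\beta^t).$$
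Each $s$ satisfies $s\le t^*$ for at most $m_s$ values of $t$. So the quadratic terms sum to at most
$$\tfrac12\lambda^2\sigma^2A\sum_s\varepsilon_s^2m_s+O(1).\tag{16}$$

The sum of (15) and (16) is $-\frac{\sigma^2}{2A}\sum_tm_t^{-1}+O(1)$. Finally, $\sum_tm_t^{-1}=\ln(n/h)+O(1)$. ∎

**Proof of Lemma 5.** A block followed by $m=hk^2$ periods has length $h\le b\le8hk$. Summing over all blocks,
$$\sum\Big(\frac{b^2}{m^2}+\frac{\sqrt b}m+\frac b{m^{3/2}}\Big)\lesssim1,\qquad\sum\frac bm\le\ln\frac nh+O(1).\tag{17}$$
The second bound follows from $b/m\le\ln(1+b/m)+b^2/m^2$ and telescoping. Summing only over the blocks up to a given one, we have $\sum b'/m'^2\lesssim1/m$ and $\sum1/m'\lesssim m^{-1/2}$.

The first block has at least $h$ periods, and winds are reported as soon as they are learned. Hence, if a block ends in period $s$, its reports, the next level and the stopping decision are all $\mathcal F_s$-measurable. Lemma 1 therefore applies to $\varphi^x$ within each block. By (3),
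$$x^+-x=-\frac{Y+E}m,\qquad Y:=\sum_{\rm block}\big(\varphi^x(\omega_t)-x\big),\qquad|E|\lesssim\sum_{\rm block}|d_t|.\tag{18}$$

(a) Start from the sum over all $n$ periods at the initial level. At the end $s$ of each block that is reached, add the correction $\sum_{t>s}(\psi^{x^+}-\psi^x)(\omega_t)$, with $\psi^{x^+}$ replaced by $0$ if trade stops. The result is the sum in the statement.

By (7), the initial sum has mean $O(1)$, and each correction has conditional mean $O(|x^+-x|+\mathbf 1_{\rm stop})$. Trade stops at most once. By (18) and Lemma 1, the total mean is at most a constant times
$$1+\sum_{\rm blocks}\frac1m\Big(\sqrt b+\mathbb E\sum_{\rm block}|d_t|\Big)$$
in absolute value. Young's inequality bounds any fixed multiple of $|d_t|/m$ by $\theta|d_t|^3+O_\theta(m^{-3/2})$. Now apply (17).

(b) Sum (18) over the blocks up to the given one. Apply Lemma 1 to the terms $Y$ and the Cauchy–Schwarz inequality to the terms $E$. This gives
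$$|x^+-x_j|\le|\mathcal M|+O\big(\sqrt{(1+\Xi)/m}\,\big).$$
Here $\mathcal M$ is the sum of the martingale differences $Z_t^{\varphi^{x(t)}}/m'$, taken to be zero after a stop. Their squared bounds sum to $O(1/m)$. This proves the first claim.

If trade stops at this block, then either $m\lesssim1+\Xi$ or $|\mathcal M|\ge\eta/2$. By Azuma's inequality, the latter has probability at most $2e^{-c_1m}$ for some constant $c_1>0$. The values of $m$ are distinct integers, so
$$\mathbb E\nu\lesssim1+\mathbb E\Xi+\sum_{m\ge1}me^{-c_1m}\lesssim1+\mathbb E\Xi.$$

(c) Consider a closing group of $b$ periods at level $x$. For $|\mu|\le1$, the reports $\omega_t+\mu\omega_t(1-\omega_t)$ lie in $[0,1]$. Let $\Psi(\mu)$ be the left side of (4) at these reports. Then $|\Psi''|\lesssim b$ and
$$\Psi'(0)=\sum_{\rm group}\chi^x(\omega_t),\qquad\chi^x(\omega):=\omega(1-\omega)(\varphi^x)'(\omega).$$
There is $c_0>0$ with $G\chi^x\ge4c_0$ for all levels. There is also $\mu_0\in(0,1]$ such that $\Psi'(0)\ge2c_0b$ implies $\Psi'\ge c_0b$ on $[-\mu_0,\mu_0]$.

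By Lemma 1 and Chebyshev's inequality, both $\Psi'(0)\ge2c_0b$ and $|\Psi(0)|\le c_0\mu_0b$ hold except with probability $O(1/b)$. When both hold, $\Psi$ has a zero with $|\mu|\le|\Psi(0)|/(c_0b)$. So the quota can be met with $\sum d_t^2\lesssim\Psi(0)^2/b$, which has bounded mean. Otherwise we use $\sum d_t^2\le b$.

Each group therefore contributes $O(1)$ to $\mathbb E\Xi$, and the number of groups is bounded.

(d) For $j<M$, (3) and (4) telescope to $\sum_{t\text{ trading}}\varphi^{x(t)}(\hat\omega_t)\le nx_j$, because the last level is positive. Thus $B_j\le B_{j+1}$ on every path. In every contract it follows that
$$\Phi\le\sum_{i\notin\{j,j+1\}}(B_j-B_i+M\Gamma)_+.$$
Fix such an $i$, and put $w:=T_j^{q_j}-T_i^{q_j}$ and $Y_i:=\sum_{t=1}^n(w(\omega_t)-Gw)$. By (8),
$$B_j-B_i\le-\delta n+Y_i+K\Big(\eta n+\sum_t|d_t|+\nu\Big),$$
where $K$ does not depend on $\eta$ once $\eta$ is small.

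Choose $\eta$ with $K\eta\le\delta/4$. We also have $K|d_t|\le\delta/4+K^2d_t^2/\delta$ and $M\Gamma\le\delta n/4$. Hence
$$(B_j-B_i+M\Gamma)_+\le(Y_i-\delta n/4)_++O(\Xi+\nu)\le\frac{Y_i^2}{\delta n}+O(\Xi+\nu).$$
Lemma 1 and part (b) complete the proof. ∎

**Proof of Lemma 6.** The seller faces a finite-horizon decision problem. His feasible action sets are nonempty and compact, with closed graph. The choice he has at the stopping boundary ensures this. His payoff is bounded and continuous in the history, and the law of the innovations does not depend on his actions. Backward induction therefore gives upper semicontinuous value functions and measurable maximizers [18, Ch. 7]. So a pure best response exists.

In a contract $j<M$, the slopes of the schedules are bounded above and bounded away from zero. Write $d=\hat\omega-\omega$. The formula for $\ell_i^q$ and Assumption 1 give
$$|d|^3\lesssim\ell_i^q\lesssim d^2\ \text{ for all }i,\qquad d^2\lesssim\ell_i^q\ \text{ for }i<M.\tag{19}$$
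For $i=M$ we used that the integral of $|y-\hat\omega|(1-y)$ between $\hat\omega$ and $\omega$ is at least $|d|^3/6$.

By (2), in any contract,
$$B_i-\sum_tC_i(Q_t,\omega_t)=nr_i+\sum_{t\text{ trading}}u_i^{q^{(t)}}(\omega_t)-\Lambda_i.$$
In contracts $j<M$, apply Lemma 5(a) with a small $\theta$, together with (19). In contract $M$, the middle sum has mean $O(1)$ by (7). So for every contract and every strategy,
$$\mathbb E\Big[B_i-\sum_tC_i(Q_t,\omega_t)\Big]\le nr_i+K_1-\tfrac12\mathbb E\Lambda_i.\tag{20}$$

By (5), technology $\tau_i$ thus earns at most $nr_i+(i-1)\Gamma+K_1$ in any contract other than $i$. By parts (a), (c) and (d) of Lemma 5, the reference strategy in contract $i$ earns at least $nr_i+i\Gamma-K_2$.

The positive constants $K_1$ and $K_2$ do not depend on $\Gamma$. Fix $\Gamma>K_1+K_2$. Then contract $i$ is strictly best for $\tau_i$, and $\mathcal R_i\ge0$. Applying (20) to the best response gives
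$$nr_i+i\Gamma-K_2\le\mathcal R_i\le nr_i+i\Gamma+K_1-\tfrac12\mathbb E\Lambda_i.$$
This proves the bounds on $\mathcal R_i$ and $\mathbb E\Lambda_i$. For $i<M$, (19) then gives $\mathbb E\Xi\lesssim1$. ∎

**Proof of Lemma 7.** For $j=M$, the first-order condition gives $(T_M^{q_M})'=\mathcal V'(q_M)\,q_M'$. So $T_M^{q_M}-\mathcal V(q_M)$ is constant. By (2), the surplus lost through misreporting is exactly $\Lambda_M$. The claim follows from Lemma 6 and (7).

Now let $j<M$. Let $\lambda(x)$ be the multiplier of the schedule $q^x$, and put $F(x):=\int S_j(q^x(\omega),\omega)\,dG$. The first-order condition and its derivative give
$$F'(x)=\lambda(x),\qquad F''(x)=-\frac1{A(x)},$$
where
$$A(x):=\int\frac{(\partial_qD_j)^2}{-\partial_q^2(S_j-\lambda(x)D_j)}\big(q^x(\omega),\omega\big)\,dG.$$
The function $A(x)$ is smooth and positive, and $A(x_j)=A_j$.

*Misreports have a second-order effect.* The map $\hat\omega\mapsto S_j(q^x(\hat\omega),\omega)-\lambda(x)\varphi^x(\hat\omega)$ has derivative $(\partial_qS_j-\lambda(x)\partial_qD_j)(q^x)'=0$ at $\hat\omega=\omega$. Hence, in a trading period of level $x$,
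$$S_j(Q_t,\omega_t)=F(x)+F'(x)\big(\varphi^x(\hat\omega_t)-x\big)+\psi^x(\omega_t)+O(d_t^2),\tag{21}$$
where
$$\psi^x(\omega):=S_j(q^x(\omega),\omega)-F(x)-F'(x)\big(\varphi^x(\omega)-x\big).$$
We have $G\psi^x=0$. By Lemmas 5(a) and 6, the last two terms of (21) have total expectation $O(1)$.

*Telescoping.* By (4), the first two terms of (21) sum over the closing phase to $F(x)$ times its length. By (3), (18) and Taylor's formula, they sum over a block to
$$bF(x)-mF'(x)(x^+-x)=(m+b)F(x)-mF(x^+)-\frac{(Y+E)^2}{2A(\tilde x)m},$$
for some $\tilde x$ between $x$ and $x^+$. We add these expressions over all blocks reached and the closing phase. Since $\mathbb E\nu\lesssim1$,
$$\mathcal S_j\ge nF(x_j)-\mathbb E\sum_{\text{blocks reached}}\frac{(Y+E)^2}{2A(\tilde x)m}-O(1).\tag{22}$$

*The cost of steering.* Let $\Xi_{\rm bl}:=\sum_{\rm block}d_t^2$. We have
$$|\tilde x-x|\lesssim\frac bm,\qquad E^2\lesssim b\,\Xi_{\rm bl},\qquad2|YE|\le\frac bmY^2+\frac mbE^2.$$
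Since $b\le m$, it follows that
$$\frac{(Y+E)^2}{2A(\tilde x)m}\le\frac{Y^2}m\Big(\frac1{2A(x)}+O\Big(\frac bm\Big)\Big)+O(\Xi_{\rm bl}).$$
By Lemma 1, the conditional mean of $Y^2$ at the start of the block is $b\,\sigma^2(\varphi^x)+O(\sqrt b)$. The ratio $\sigma^2(\varphi^x)/A(x)$ is Lipschitz in $x$, because $\sigma$ is a seminorm with $\sigma(\psi)\lesssim[\psi]$. Lemma 5(b), applied to the preceding block, gives $\mathbb E[|x-x_j|;\text{ the block is reached}]\lesssim m^{-1/2}$. For the first block, $x=x_j$.

So each block contributes at most
$$\frac bm\,\frac{\sigma^2(\varphi_j)}{2A_j}+O\Big(\frac b{m^{3/2}}+\frac{\sqrt b}m+\frac{b^2}{m^2}+\mathbb E\Xi_{\rm bl}\Big)$$
to the expectation in (22). By (17) and $\mathbb E\Xi\lesssim1$, these contributions sum to at most $\frac{\sigma^2(\varphi_j)}{2A_j}\ln(n/h)+O(1)$. ∎
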